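# Separating Credal Networks without Enumerating Vertices: Exact Representations of Polynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Antonucci and Zaffalon proved that every finitely generated credal network is the marginal of a separately specified one over a larger domain. Their construction enumerates the vertices of the credal sets, so its size can be exponential when the model is given by constraints. This paper obtains the same exact equivalence without the enumeration. First, we treat nets whose probability tables range over arbitrary closed convex sets, one for each node. The numbers of auxiliary nodes and states are polynomial in the sizes of the tables, whatever the number of vertices. Singly connected nets stay singly connected, and for linear constraints the transformation takes polynomial time. Second, we allow constraints between different nodes: if a Boolean circuit generates the compatible Bayesian nets, an equivalent separately specified net can again be computed in polynomial time. Neither construction conditions on auxiliary evidence. Two unconditional lower bounds show that the credal sets of the output cannot in general be given by their vertices, and that the second result cannot preserve the topology.

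**Keywords:** Credal Networks, Separate Specification, Extensive Specification, Linear Constraints, Qualitative Influences, Succinct Representations.

## 1 Introduction

A credal network (Section 2) describes a set of Bayesian networks over a common graph [1, 2]. It is *separately specified* when each conditional mass function can be chosen regardless of the others. Many assessments lack this form, because they compare probabilities under different states of the parents, or at different nodes (Section 3).

The main theorem of Antonucci and Zaffalon [3, Theorem 2] shows that auxiliary variables remove this distinction. Building on the Cano-Cano-Moral (CCM) transformation [4], they add decision nodes whose states index the admissible tables, and then make these nodes vacuous. The original model is a marginal of the resulting separately specified net. Each extreme table requires a state of its own, however, and a short list of constraints can have exponentially many extreme solutions. The difficulty is acknowledged in [3, footnote 12].

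Later transformations do not avoid this cost. Exact binarization [5] and the reduction to vacuous roots and precise non-root nodes [6] start from the vertices. Response-function variables [7], brought to credal nets in [8], work with constraints, but need $d^k$ states for a variable with $d$ states and $k$ parent configurations. Multilinear programming answers individual queries under non-separate constraints [9], without producing a separately specified net. We know of no earlier general separation whose size is polynomial in that of the constraints.

We give two such separations. The first (Section 4) applies to any convex constraints within each table, including those with infinitely many extreme solutions. It attaches to each node a tree of auxiliary nodes, whose size depends only on the dimensions of the table. The second (Section 5) applies to any finite set of Bayesian nets generated by a Boolean circuit. Apart from precise and vacuous nodes, it uses a single credal set from a fixed family.

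Section 6 applies these results to qualitative influences and to linear constraints between nodes. Section 7 proves that two natural strengthenings are impossible, and Section 8 concludes. Proofs are in Appendix A.

## 2 Basic Notation and Credal Networks

Let $\mathcal G$ be a directed acyclic graph (DAG) over variables $\mathbf X=(X_1,\dots,X_n)$. Each $X_i$ has a finite set of states $\Omega_{X_i}$ and parents $\Pi_i$. A *table* $\theta_i$ consists of one mass function $\theta_i(\cdot|\pi_i)$ over $X_i$ for each $\pi_i\in\Omega_{\Pi_i}$. A Bayesian network (BN) over $\mathcal G$ is an array $\theta=(\theta_1,\dots,\theta_n)$, with joint mass function $P_\theta(\mathbf x):=\prod_i\theta_i(x_i|\pi_i)$. We write $\delta_x$ for the mass function concentrated on $x$, and $\mathbb 1[\cdot]$ for indicators.

A credal network (CN) is a pair $\langle\mathcal G,\Theta\rangle$, where $\Theta$ is a non-empty compact set of BNs, called *compatible*. Its *strong extension* is the convex hull

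$$K(\mathbf X):=\mathrm{CH}\{P_\theta:\theta\in\Theta\}.$$

A *credal set* is a non-empty closed convex set of mass functions. It is *precise* if it is a singleton, and *vacuous* if it consists of all mass functions on a given set of states. A CN is *separately specified* if $\Theta$ is the Cartesian product of credal sets $K(X_i|\pi_i)$. Since $P_\theta$ is affine in each conditional mass function, the strong extension is then generated by the extreme points of these sets.

**Definition 1** *A* separation *of a CN over $\mathbf X$ is a separately specified CN, over $\mathbf X$ and some auxiliary variables, whose strong extension has marginal $K(\mathbf X)$. It is* sharp *if the marginals of its compatible BNs are exactly the mass functions $P_\theta$, $\theta\in\Theta$.*

A separation answers every conditional or unconditional query about $\mathbf X$ as the original net does. Sharpness requires the equivalence to hold even before convex hulls are taken.

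Rational numbers are written as fractions of binary integers. The *treewidth* of a net is that of its moral graph.

## 3 Specification of Credal Networks by Constraints

### 3.1 Constraints within a Table

The following is the extensive specification of [10], with the finite sets of tables replaced by convex ones.

**Definition 2** *A CN is* extensive *if $\Theta=Q_1\times\dots\times Q_n$, where $Q_i$ is a non-empty closed convex set of tables for $X_i$. It is* linear extensive *if each $Q_i$ is given by finitely many rational linear inequalities.*

Replacing a finite set of tables by its convex hull does not change $K(\mathbf X)$, so the usual notion is included. So is every decision-theoretic specification of [3], regarded as a net over its decision and uncertain nodes. There, $Q_i$ is a singleton for an uncertain node. For a decision node it is the convex hull of the decision functions, which is a product of vacuous sets.

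### 3.2 Constraints between Different Tables

**Definition 3** *A* circuit specification *consists of a DAG $\mathcal G$ and a Boolean circuit that maps each $s\in\{0,1\}^\ell$ to the list of rational entries of a BN $\theta^s$ over $\mathcal G$. It defines the CN with $\Theta:=\{\theta^s:s\in\{0,1\}^\ell\}$.*

This covers every efficiently checkable requirement on parameters of bounded bit length, provided one admissible BN is known. The circuit returns its input if it passes the check, and the known BN otherwise. Decision-theoretic specifications are again a special case, with $s$ encoding a strategy.

## 4 From Extensive to Separate Specification

Fix a node $X$ with parents $\Pi$ and set of tables $Q$. Put $d:=|\Omega_X|$ and $k:=|\Omega_\Pi|$. We assume $d,k\ge2$, as otherwise there is nothing to separate.

A whole table $\theta\in Q$ can be stored in a root $(A,B)$ with mass function $\theta(b|a)/k$. The constraints of $Q$ then concern a single mass function. The root supplies a usable value of $X$ only when $A=\Pi$, which has probability $1/k$. One could condition on this event, in the manner of Pearl's virtual evidence [11], but $K(\mathbf X)$ would then no longer be a marginal. Repeating the draw, as in rejection sampling [12], leaves a positive probability of failure after any fixed number of attempts.

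We therefore let vacuous nodes announce a rounded version of the table. The root supplies the remainder and checks one announced entry at random. A false announcement usually escapes this check. We cancel its effect exactly, by a correction applied when it is detected. Many independent copies of the mechanism make the correction small enough to keep all probabilities non-negative. The correction is of the control-variate type, and the task is related to that of a Bernoulli factory [13].

**Transformation 1** *Put $h:=(k-1)d$ and $N:=k^3d^2$.*

*(i) For each pair $(x,\pi)$, choose a table in $Q$ maximizing $\theta(x|\pi)$. Let $c\in Q$ be the average of these $kd$ tables, and define the non-empty sets*

$$\Lambda_\pi:=\{x\in\Omega_X: c(x|\pi)\ge (kd)^{-2}\}.$$

*(ii) Add $N$ blocks of roots. Block $j$ contains a vacuous root $Y_{j,\pi,t}$ with states $\Lambda_\pi$, for each $\pi\in\Omega_\Pi$ and $t\in\{1,\dots,h\}$. It also contains one root*

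$$U_j=(A_j,T_j,B_j,Z_j)\in\Omega_\Pi\times\{1,\dots,h\}\times\Omega_X\times\Omega_X .$$

*The credal set $K_Q$ of $U_j$ consists of the mass functions $u$ under which $(A_j,T_j)$ is uniform and the following table belongs to $Q$:*

$$\tau_u(x|\pi):=u(A_j=\pi,B_j=x)+(k-1)\,u(A_j=\pi,Z_j=x).\tag{1}$$

*(iii) Say that block $j$ raises an* alarm *if $Z_j\ne Y_{j,A_j,T_j}$. Given $\Pi=\pi$, put*

$$V_j:=\begin{cases}B_j&\text{if }A_j=\pi,\\ Y_{j,\pi,T_j}&\text{otherwise,}\end{cases}\qquad \Delta_j:=(k-1)\,\mathbb 1[A_j=\pi]\,\big(\delta_{Z_j}-\delta_{Y_{j,\pi,T_j}}\big).$$

*Given $\pi$ and the added roots, $X$ is to have the mass function*

$$q:=\begin{cases}\frac1N\sum_{j}\delta_{V_j}&\text{if no block raises an alarm,}\\[1mm] \big(1-\frac1N\big)c(\cdot|\pi)+\frac1N\big(\delta_{V_j}+\Delta_j\big)&\text{if only block }j\text{ does,}\\[1mm] c(\cdot|\pi)&\text{if two or more do.}\end{cases}\tag{2}$$

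*(iv) List the added roots as $R_1,\dots,R_m$, block after block, with $U_j$ first in its block. Replace the arcs entering $X$ by a chain $\Pi\to H_0\to\dots\to H_m\to X$, and add the arcs $R_r\to H_r$. Give $H_0,\dots,H_m$ and $X$ the precise tables of Lemma 1 in Appendix A, which implement Equation (2).*

We apply Transformation 1 to each node whose set of tables is not already given as a product of credal sets.

**Theorem 1** *For every extensive CN, the resulting net is a sharp separation. Moreover:*

*(a) Each transformed node gives rise to at most $2k^5d^3$ auxiliary nodes, each with at most $2k^3d^8$ states.*

*(b) The separation is singly connected if the original net is. In general, the treewidth increases by at most one.*

*(c) For a linear extensive CN, the separation is computable in polynomial time, with its credal sets given by linear constraints.*

On a decision-theoretic specification no node needs to be transformed, and we recover [3, Theorem 2]. The improvement concerns all other sets of tables: the bounds in (a) do not depend on $Q$, which need not even be a polytope.

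**Corollary 1** *Any inference on a linear extensive CN can be carried out, with the same query and evidence, on a separately specified CN that is computed once and in polynomial time.*

The output is thus a valid input for methods that handle separately specified credal sets through their constraints, such as [14].

## 5 From Circuit to Separate Specification

For a circuit specification, vacuous roots can select $s$, and deterministic nodes can compute $\theta^s$, with gates encoded as in [15]. The difficulty is to draw $\mathbf X$ exactly from $P_{\theta^s}$. This requires a fair die whose number of faces depends on $s$, whereas a bounded number of fair coins yields only dyadic probabilities [16].

One credal set can supply all these dice. For $L\ge1$, let $\mathcal R_L$ be the set of mass functions $u$ on the $2L+1$ states $\{*\}\cup(\{0,\dots,L-1\}\times\{0,1\})$ such that

$$2u(i,0)+u(i,1)=2^{i+1}u(*),\qquad i=0,\dots,L-1.\tag{3}$$

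**Proposition 1** *Let $U$ have mass function $u\in\mathcal R_L$, and let $W$ consist of $2L+3$ fair coins, independent of each other and of $U$. There is a polynomial-time function $\varphi(D,U,W)\in\{0,\dots,D-1\}\cup\{\bot\}$ such that, for each integer $D$ with $2^L\le D<2^{L+1}$:*

*(a) for every $u\in\mathcal R_L$, the values $0,\dots,D-1$ are equally probable;*

*(b) for some vertex $u_D$ of $\mathcal R_L$, with $u_D(*)=1/D$, the value $\bot$ has probability zero.*

Property (a) allows $u$ to be chosen separately from $s$. A wrong choice can make the die fail, but cannot bias it. On failure we fall back on a fixed compatible BN.

Take $L$ to be the number of output bits of the circuit. Let $D_i(s)$ be the product of the denominators in the table $\theta_i^s$, so that $\prod_iD_i(s)<2^L$. Multiply $\prod_iD_i(s)$ by the power of two that brings it into $[2^L,2^{L+1})$, and call the result $D(s)$.

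For $0\le z<D(s)$, define $\xi(s,z)\in\Omega_{\mathbf X}$ as follows. Write $z$ modulo $\prod_iD_i(s)$ in mixed radix, with digits $0\le z_i<D_i(s)$. Then, in topological order, let $x_i$ be the first state whose cumulative probability under $\theta^s_i(\cdot|\pi_i)$ exceeds $z_i/D_i(s)$.

**Transformation 2** *Given a circuit specification: (i) create $\ell$ vacuous binary roots $S$, a root $U$ with credal set $\mathcal R_L$, and $2L+3$ fair binary roots $W$; (ii) add a disjoint copy $\mathbf X^\circ$ of the BN $\theta^{0\cdots0}$; (iii) add deterministic nodes, one for each gate of a Boolean circuit computing*

$$\mathbf X:=\begin{cases}\xi\big(S,\varphi(D(S),U,W)\big)&\text{if }\varphi(D(S),U,W)\ne\bot,\\ \mathbf X^\circ&\text{otherwise.}\end{cases}\tag{4}$$

**Theorem 2** *For every circuit specification, Transformation 2 returns a separation in polynomial time. One root has credal set $\mathcal R_L$, $\ell$ binary roots are vacuous, and all other nodes are precise.*

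The converse also holds, which determines how much separately specified nets can express at polynomial size.

**Corollary 2** *Circuit specifications and separately specified CNs given by rational linear constraints can be translated into each other in polynomial time, preserving the strong extension up to marginalization of auxiliary variables.*

## 6 Two Applications

### 6.1 Qualitative Influences

Let $X$ be binary, with $r$ binary parents that each have a positive qualitative influence on it [17]. Then $k=2^r$, and $Q$ is defined by the $r2^{r-1}$ inequalities saying that $\theta(x|\pi)$ is monotone in $\pi$. Every monotone Boolean function is a vertex of $Q$. Assigning arbitrary values on the middle layer of $\{0,1\}^r$ shows that there are at least

$$2^{\binom{r}{\lfloor r/2\rfloor}}=2^{\Omega(k/\sqrt{\log k})}$$

of them.

Suppose $Q$ is reproduced by giving $X$ new root parents and a precise table. This describes the CCM transformation, the binary decision parents of [3, Section 8], and response functions. A deterministic table is not a mixture of other tables, so each monotone function needs its own joint state of the new parents. Theorem 1 uses instead $O(k^5)$ nodes with $O(k^3)$ states each. The same bounds hold after adding any consistent linear constraints on the table, such as additive synergies or numerical bounds.

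### 6.2 Linear Constraints between Nodes

When linear constraints link continuous parameters of different nodes, $K(\mathbf X)$ need not be a polytope. For two binary roots with $P(a)=P(b)$, it is the convex hull of an arc of a parabola. No separation with finitely generated credal sets exists in such a case. Theorem 2 gives an approximation whose cost is polynomial in the number of correct digits.

**Corollary 3** *Let $\Theta$ be given by rational linear inequalities on all the parameters of the net, and let $b\ge1$ be an integer. In time polynomial in $b$ and the input size, one can compute a separately specified CN whose strong extension has a marginal $K'(\mathbf X)\subseteq K(\mathbf X)$, such that each element of $K(\mathbf X)$ is within total variation distance $2^{-b}$ of $K'(\mathbf X)$.*

## 7 Limits of Separation

The separations of [3] use only precise and vacuous credal sets, while ours also use sets given by constraints. This difference is necessary.

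**Theorem 3** *For each $k=2^r$ with $r\ge2$, there is a singly connected linear extensive CN over $r+1$ binary variables, described by $O(k^2)$ bits, with the following property. Any separation in which each credal set is given by a list of rational vertices, or by rational lower and upper probabilities for the single states, takes at least $2^{k/2}-2$ bits.*

The bound holds for any choice of auxiliary variables and arcs. In particular, it applies to precise-vacuous nets [3, 6] and binary nets [5] with rational parameters.

Next, Theorem 1(b) has no counterpart for constraints between nodes.

**Theorem 4** *For each $n\ge2$, there is a circuit specification of size polynomial in $n$, over a DAG with $2n+1$ nodes and no arcs, with the following property. For any separation, with arbitrary credal sets, every tree decomposition of the moral graph has a bag with at least $2^{n/9}$ joint states.*

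These models therefore have no separations of polynomial size and bounded treewidth.

## 8 Conclusions and Outlooks

The equivalence between non-separately and separately specified credal nets does not require the enumeration of vertices. It holds at polynomial size for convex constraints within tables, where the topology is preserved, and for all constraints generated by circuits. The two lower bounds explain why the output contains credal sets given by constraints, and why the second construction changes the topology.

These are results about representation. Updating remains NP-hard [6], and the polynomials in Theorem 1 are too large for direct use on big tables. Lowering their degrees is a natural next step. It would also be useful to characterize the sets of tables for which precise and vacuous nodes suffice at polynomial size and bounded treewidth.

## A Proofs of the Theorems

Corollary 1 is immediate from Theorem 1. We first check that Transformation 1 is well defined.

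**Lemma 1** *The vector $q$ in Equation (2) is always a mass function. There are precise tables for $H_0,\dots,H_m$ and $X$, with at most $2k^3d^8$ states for each $H_r$, under which $X$ has mass function $q$ given $\Pi$ and the added roots.*

**Proof** Only the second case of Equation (2) needs checking. The entries of $\Delta_j$ sum to zero, so those of $q$ sum to one. The only possible negative entry of $\Delta_j$ equals $-(k-1)$ and occurs at the state $y=Y_{j,\pi,T_j}\in\Lambda_\pi$. At that state,

$$(N-1)\,c(y|\pi)\ge\frac{k^3d^2-1}{k^2d^2}\ge k-1 .$$

Hence $q\ge0$.

A state of $H_r$ has four components:

- the value $\pi$ of $\Pi$;
- the value of $U_j$ for the current block $j$;
- two registers with values in $\Omega_X$;
- a summary of the completed blocks, which is either "no alarm" with a state $v\in\Omega_X$, or "one alarm" with the pair $(V_j,\Delta_j)$ of the block that raised it, or "two or more alarms".

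The node $H_0$ copies $\Pi$, sets the summary to "no alarm", and sets everything else to fixed values. Each $H_r$ copies $H_{r-1}$ with the following changes. If $R_r=U_j$, it stores this value. If $R_r=Y_{j,a,t}$, it stores the value in the first register when $(a,t)=(\pi,T_j)$, and in the second when $(a,t)=(A_j,T_j)$.

At the last root of block $j$, the stored data determine $V_j$, $\Delta_j$ and whether the block raises an alarm. The summary is then updated accordingly. If there has still been no alarm, $v$ is replaced by $V_j$ with probability $1/j$. By induction, $v$ then has mass function $\frac1j\sum_{l\le j}\delta_{V_l}$, given $\pi$ and the roots.

Finally, $X$ copies $v$ if the summary in $H_m$ is "no alarm". Otherwise it is drawn from the second or third case of Equation (2), which $H_m$ determines.

The vector $\Delta_j$ takes at most $d^2$ values, so there are at most $d+d^3+1\le2d^3$ summaries. The number of states is at most $k\cdot khd^2\cdot d^2\cdot2d^3\le2k^3d^8$. ∎

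Once mass functions are chosen for the added roots, summing out these roots and the chain leaves a table $\hat\theta(\cdot|\pi):=E[q]$ for $X$ given $\Pi$. The expectation is over the added roots, with $\pi$ fixed.

**Lemma 2** *As the mass functions of the added roots range separately over their credal sets, $\hat\theta$ ranges exactly over $Q$.*

**Proof** Choose any $u_1,\dots,u_N\in K_Q$ and any mass functions for the vacuous roots, and fix $\pi$. By the definitions of $V_j$ and $\Delta_j$,

$$\delta_{V_j}+\Delta_j=\mathbb 1[A_j=\pi]\big(\delta_{B_j}+(k-1)\delta_{Z_j}\big)+\big(1-k\,\mathbb 1[A_j=\pi]\big)\,\delta_{Y_{j,\pi,T_j}} .$$

The pair $(A_j,T_j)$ is uniform and independent of the vacuous roots. Hence $A_j$ is uniform and independent of $Y_{j,\pi,T_j}$, and the last term has expectation zero. By Equation (1),

$$E[\delta_{V_j}+\Delta_j]=\tau_{u_j}(\cdot|\pi).\tag{5}$$

Let $I_j$ be the indicator that no block other than $j$ raises an alarm. If block $j$ raises no alarm then $\Delta_j=0$, because either $A_j\ne\pi$ or $Z_j=Y_{j,\pi,T_j}$. The three cases of Equation (2) can therefore be written together as

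$$q=c(\cdot|\pi)+\frac1N\sum_{j=1}^N I_j\,\big(\delta_{V_j}+\Delta_j-c(\cdot|\pi)\big).$$

Put $\mu_j:=E[I_j]/N$. These numbers are non-negative and their sum is at most one. They do not depend on $\pi$, because the definition of an alarm does not involve $\pi$. As $I_j$ is independent of block $j$, Equation (5) gives the following identity between whole tables:

$$\hat\theta=\Big(1-\sum_j\mu_j\Big)c+\sum_j\mu_j\tau_{u_j}.\tag{6}$$

Thus $\hat\theta\in Q$ by convexity.

Conversely, let $\theta\in Q$. For each $\pi$ we have $\sum_x\lfloor kd\,\theta(x|\pi)\rfloor>kd-d=h$. We can therefore choose integers $\nu(x|\pi)$ with

$$0\le\nu(x|\pi)\le kd\,\theta(x|\pi),\qquad\sum_x\nu(x|\pi)=h.$$

The remainder $\eta(x|\pi):=k\theta(x|\pi)-\nu(x|\pi)/d$ is non-negative and sums over $x$ to $k-h/d=1$.

Let $y_{\pi,1},\dots,y_{\pi,h}$ list each $x$ exactly $\nu(x|\pi)$ times. If $x$ is listed, then $\theta(x|\pi)\ge1/(kd)$, and the choice of $c$ gives $c(x|\pi)\ge(kd)^{-2}$. So $y_{\pi,t}\in\Lambda_\pi$, and we may concentrate $Y_{j,\pi,t}$ on $y_{\pi,t}$ for every $j$. Give every $U_j$ the mass function

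$$u(a,t,b,z):=\frac{\eta(b|a)\,\mathbb 1[z=y_{a,t}]}{kh}.$$

Then $(A_j,T_j)$ is uniform, and

$$\tau_u(x|\pi)=\frac{\eta(x|\pi)}k+\frac{(k-1)\,\nu(x|\pi)}{kh}=\theta(x|\pi).$$

Hence $u\in K_Q$. Alarms have probability zero, so each $\mu_j$ equals $1/N$, and Equation (6) gives $\hat\theta=\theta$. ∎

**Proof of Theorem 1** The resulting net is separately specified by construction. The auxiliary variables added for $X_i$ occur only in their own tables and in that of $X_i$. In any compatible BN they can thus be summed out for each $i$ in turn, leaving $\prod_i\hat\theta_i(x_i|\pi_i)$, where an untransformed node keeps its own table. The choices made for different $i$ are unrelated. By Lemma 2, $(\hat\theta_1,\dots,\hat\theta_n)$ ranges exactly over $Q_1\times\dots\times Q_n$. This proves sharpness. Equality of the credal sets follows because marginalization commutes with convex hulls.

(a) There are $m=N(1+kh)$ added roots and $m+1$ chain nodes, and $2m+1\le2k^5d^3$. The roots have at most $khd^2$ states, and Lemma 1 bounds the states of the chain.

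(b) A node and its auxiliary nodes form a tree. The arcs between different such trees correspond one to one with the arcs of $\mathcal G$. An undirected cycle in the new graph would therefore give one in $\mathcal G$.

Now take a tree decomposition of width $w$ of the original moral graph. If some node is transformed, then $w\ge1$. For each transformed $X$, choose a bag containing $\Pi\cup\{X\}$ and attach to it the path of bags

$$\Pi\cup\{X,H_0\},\quad\{X,H_0,H_1\},\quad\dots,\quad\{X,H_{m-1},H_m\}.$$

Attach also $\{H_{r-1},H_r,R_r\}$ to $\{X,H_{r-1},H_r\}$ for each $r$. This is a tree decomposition of the new moral graph, with bags of size at most $w+2$.

(c) The table $c$ is obtained from $kd$ linear programs, so it has polynomial bit length. The set $K_Q$ is described by $kh$ equations and by the constraints of $Q$ composed with the linear map in Equation (1). The tables of Lemma 1 have polynomially many entries, each computable in polynomial time from $c$. ∎

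**Proof of Proposition 1** Write $D=2^L+\sum_{i<L}b_i2^i$ with $b_i\in\{0,1\}$, so that

$$D-1=\sum_{i<L}(1+b_i)2^i.\tag{7}$$

Call the states $*$ and $(i,b_i)$ *matching*. By Equations (3) and (7), exactly one element of $\mathcal R_L$ vanishes on all the other states, namely

$$u_D(*)=1/D,\qquad u_D(i,b_i)=(1+b_i)2^i/D.$$

Being the only point of a face, $u_D$ is a vertex.

Regard $W$ as uniform on $\{0,\dots,2^M-1\}$, with $M:=2L+3$. Write $2^{M-1}=\kappa D+\rho$ with $0\le\rho<D$. Since $2^{M-1}>D^2$, we have $\kappa\ge D$. Define two integer functions on the states $\omega$ of $U$:

| $\omega$ | $f(\omega)$ | $e(\omega)$ |
|---|---|---|
| $*$ | $2\kappa+2\rho$ | $2-2D$ |
| $(i,b_i)$ | $2\kappa$ | $2$ |
| $(i,1-b_i)$ | $0$ | $1+3b_i$ |

Note that $e(i,0)=2(1+b_i)$ and $e(i,1)=1+b_i$. Multiplying the $i$-th equation in (3) by $1+b_i$, summing over $i$ and using Equation (7), we obtain

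$$\sum_\omega e(\omega)u(\omega)=0\qquad\text{for every }u\in\mathcal R_L.\tag{8}$$

When $U=\omega$, assign consecutive intervals of values of $W$ to the faces $z=0,\dots,D-1$. Face $z$ receives $f(\omega)+e(\omega)$ values if $z<\rho$, and $f(\omega)$ values otherwise. Any remaining values are mapped to $\bot$.

The lengths are non-negative because $\kappa\ge D$. Their total is $Df(\omega)+\rho e(\omega)$. For a matching state this equals $2\kappa D+2\rho=2^M$. For any other state it is at most $4\rho<2^M$. So $\varphi$ is well defined, and it is computed by a few comparisons and integer divisions.

By Equation (8), every face has probability $2^{-M}\sum_\omega f(\omega)u(\omega)$, which proves (a). Under $u_D$ only matching states occur, and for these no value of $W$ is mapped to $\bot$. This proves (b). ∎

**Proof of Theorem 2** If $z$ is uniform on $\{0,\dots,D(s)-1\}$, its digits $z_i$ are independent and uniform, because $\prod_iD_i(s)$ divides $D(s)$. Each entry of $\theta_i^s$ is an integer multiple of $1/D_i(s)$. Hence $\xi(s,z)$ has mass function $P_{\theta^s}$.

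Fix $S=s$ and $u\in\mathcal R_L$, and let $\lambda$ be the probability that $\varphi\ne\bot$. By Proposition 1(a) and the independence of $\mathbf X^\circ$ from $(U,W)$, the mass function of $\mathbf X$ is

$$\lambda P_{\theta^s}+(1-\lambda)P_{\theta^{0\cdots0}}\in K(\mathbf X).$$

Non-degenerate mass functions for $S$ give mixtures of these. The marginal of the strong extension is therefore contained in $K(\mathbf X)$. By Proposition 1(b), the choice $u=u_{D(s)}$ gives $\lambda=1$. The marginal thus contains every $P_{\theta^s}$, and by convexity all of $K(\mathbf X)$.

The right-hand side of Equation (4) is computable in time polynomial in the size of the specification. A circuit of fan-in two for it can therefore be built in polynomial time. The bits encoding $U$ and each $X_i^\circ$ are deterministic children of these nodes. Each $X_i$ is a deterministic child of its $\lceil\log_2|\Omega_{X_i}|\rceil$ output bits. All tables have polynomial size. ∎

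**Proof of Corollary 2** One direction is Theorem 2. For the other, note that the vertices of a non-empty polytope given by rational inequalities are the outputs of a circuit that can be built in polynomial time. The circuit reads a subset of the inequalities and solves them as equations. It returns the solution if this is unique and feasible, and a fixed vertex otherwise. Using one such circuit for each credal set, with disjoint inputs, gives a circuit specification with the same strong extension. ∎

**Proof of Corollary 3** Let $p$ be the number of parameters, and put $\beta:=b+\lceil2\log_2p\rceil$. Use $p+1$ copies of the circuit just described to generate vertices $v_0,\dots,v_p$ of $\Theta$. Read also non-negative integers $a_1,\dots,a_p$ of $\beta+1$ bits each. Return $v_0+\sum_ia_i2^{-\beta}(v_i-v_0)$ if $\sum_ia_i\le2^\beta$, and $v_0$ otherwise.

All outputs lie in $\Theta$. By Carathéodory's theorem, any $\theta\in\Theta$ is a mixture of $p+1$ vertices. Rounding the last $p$ weights down gives an output $\theta'$ with $\|\theta-\theta'\|_1\le p^22^{-\beta}\le2^{-b}$. Coupling the two BNs node by node shows that the total variation distance between $P_\theta$ and $P_{\theta'}$ is at most $\|\theta-\theta'\|_1$. The bound passes to mixtures, and Theorem 2 completes the proof. ∎

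**Proof of Theorem 3** Let the binary node $X$ have $r$ parents, all fair binary roots, and fix a state $x$ of $X$. Put $L:=k/2-1$, and identify $k-1=2L+1$ of the parent configurations with the states on which $\mathcal R_L$ is defined. Require the vector of the numbers $\theta(x|\pi)$ over these configurations to lie in $\mathcal R_L$, and set $\theta(x|\pi)=0$ for the remaining one. This takes $O(k^2)$ bits.

The set $K(\mathbf X)$ is an injective affine image of $\mathcal R_L$. By Proposition 1(b), for each integer $D\in[2^L,2^{L+1})$ it has a vertex with a coordinate equal to $1/(kD)$.

Consider a separation as in the statement. Let $F_v$ be the product of the denominators of the numbers written at node $v$, and put $F:=\prod_vF_v$. Every vertex of a credal set at $v$ has coordinates in $F_v^{-1}\mathbb Z$. For lower and upper probabilities this holds because all but at most one coordinate of a vertex lie at a bound.

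Each vertex of $K(\mathbf X)$ is the marginal of a BN made of local vertices, so its coordinates lie in $F^{-1}\mathbb Z$. Consequently every integer in $[2^L,2^{L+1})$ divides $F$.

We finish with the classical integral estimate used by Nair [18]. For $g:=2^L-1$,

$$0<\int_0^1t^g(1-t)^g\,dt=\sum_{i=0}^g\binom gi\frac{(-1)^i}{g+1+i}\le4^{-g}.$$

All the denominators $g+1+i$ divide $F$, so $F$ times the integral is a positive integer. Hence $\log_2F\ge2g=2^{k/2}-2$. The denominators in the separation take at least $\log_2F$ bits. ∎

**Proof of Theorem 4** We adapt the fooling-set argument for shifted equality from communication complexity [19]. Take binary variables $A_i$ and $B_i$ for $i\in\mathbb Z_n$, and a variable $J$ with states $\mathbb Z_n$. Call a joint state *allowed* if $b_{i+j}=a_i$ for all $i$. The compatible BNs are those concentrated on an allowed state. They need no arcs, and a circuit of polynomial size generates them.

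Consider any separation. Each of its credal sets contains a mass function whose support includes the supports of all the others, obtained by averaging finitely many members. Let $P^*$ be the joint mass function of the BN made of these. Its support includes that of every compatible BN, and its marginal lies in $K(\mathbf X)$. A state of the original variables therefore has an extension of positive $P^*$-probability if and only if it is allowed.

We use the standard separator property [20]: given a tree decomposition and a set of nodes, there is a bag whose removal leaves components that each contain at most half of that set. Let $C$ be such a bag for the $2n$ variables $A_i,B_i$, and count each node of $C$ as a further component.

Group the components into two sides, each containing between $2n/3$ and $4n/3$ of these variables. To do so, take alone a component with at least $2n/3$ of them if there is one. Otherwise, add components until $2n/3$ is reached.

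One side, which we call the first, contains at least as many $A_i$ as $B_i$. It thus contains at least $n/3$ of the $A_i$ and at most $2n/3$ of the $B_i$. There are then at least $n^2/9$ pairs $(i,i')$ with $A_i$ on the first side and $B_{i'}$ on the second. So for some $j$, the set

$$I:=\{i: A_i\text{ is on the first side and }B_{i+j}\text{ on the second}\}$$

has at least $n/9$ elements.

Consider the $2^{|I|}$ allowed states with $J=j$ and $a_i=0$ for $i\notin I$. Choose for each an extension of positive $P^*$-probability. Suppose two of these extensions agree on $C$, and combine the first side of one with the second side of the other.

A node and its parents form a clique of the moral graph, so they lie in the union of $C$ and a single component. On them the combined state agrees with one of the two extensions. Every factor of $P^*$ is therefore positive at the combined state. Yet this state has $J=j$ and $a_i\ne b_{i+j}$ for some $i\in I$, a contradiction. Hence $C$ has at least $2^{|I|}\ge2^{n/9}$ joint states. ∎
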